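# How Many Discrete States Is a Continuous State Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many states a conventional hidden Markov model needs to reproduce the predictions of a continuous-state model, to relative error $\varepsilon$ after every history. Grids and samples cost a power of $1/\varepsilon$. We prove that, for a finite code-book of $A$ observations, the answer is smaller than every power. For positive Lipschitz densities on a $k$-dimensional cube, the worst-case number of states is

$$\exp\sqrt{\tfrac{2k}{k+2}\,\ln A\,\ln(1/\varepsilon)}$$

up to factors polynomial in $\ln(1/\varepsilon)$. If the densities are only bounded above and below, the same holds with $2$ in place of $2k/(k+2)$, and the upper bound is uniform over all state spaces. For real-valued observations, the number remains sub-polynomial if the observation density is analytic, but it can be polynomial if that density is only Lipschitz.

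**Keywords:** approximate realization, code-books, hidden Markov models, relative error, singular values, state complexity

## 1 Introduction

Hidden Markov models (HMMs) with finitely many states are routinely fitted to signals whose true state is continuous. Thrun and Langford [14] objected to this mismatch. They introduced *generalized* HMMs (GHMMs), represented their densities by samples and trees, and conjectured that these models suit many domains better than conventional ones.

Their comparison raises a quantitative question: *what does a finite HMM have to pay to imitate a GHMM?* Partitioning a $k$-dimensional state space takes about $\varepsilon^{-k}$ cells for error $\varepsilon$, and sampling takes about $\varepsilon^{-2}$ points. Both methods approximate the hidden state. An HMM, however, only has to reproduce the observations.

This paper determines the price. For a code-book of size $A$ and a transition density of smoothness $s$ in dimension $k$, the worst-case number of states $K$ satisfies

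$$\ln K=\sqrt{\frac{\ln A\,\ln(1/\varepsilon)}{1/2+s/k}}+O(\ln\ln(1/\varepsilon)). \tag{1}$$

The denominator is the sum of the convergence exponents of sampling and of partitioning. It never falls below $1/2$, so the number of states is $\varepsilon^{-o(1)}$ even without smoothness. As a consequence, all GHMMs with given bounds on their densities can together overfit $T$ symbols by only $T^{o(1)}$ in log likelihood.

Here is an informal reason for the square root. On a grid of side $h$, a Lipschitz transition forgets everything but the current cell with probability $1-O(h)$. A machine that stores the last such cell, and up to $r$ symbols emitted since then, has about $h^{-k}A^r$ states. It fails with probability $O(h)^r$. Balancing $h$ and $r$ gives the form of (1), with a constant that diverges with $k$. To reach the optimal constant, we use all scales at once, replace cells by singular functions, and let states store future symbols as well as past ones. The resulting weights are signed, and we show how to turn them into probabilities.

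Section 2 fixes the terminology. Section 3 decomposes the transition density, and Section 4 gives the construction. Section 5 proves the upper bound and Section 6 the matching lower bound. Section 7 treats real-valued observations. Sections 8 and 9 discuss related work and limitations.

## 2 Generalized Hidden Markov Models

Let $X$ be a state space with a reference probability measure $dx$. A GHMM consists of an initial density $\pi(x)$, a transition density $\mu(x'\mid x)$, and an observation law $\nu(o\mid x)$. We assume throughout that

$$0<\kappa\le\pi,\mu\le\Lambda<\infty. \tag{2}$$

In particular $\kappa\le1\le\Lambda$. Continuous non-zero densities on a compact region, as in [14], satisfy (2).

Until Section 7, observations lie in a code-book of $A\ge2$ symbols, and $p>0$ is a number with $\int\nu(a\mid x)\,dx\ge p$ for every symbol $a$. No continuity of $\nu$ is required.

Write $P(w)$ for the probability that the observations begin with the word $w$, and $P(o\mid w)=P(wo)/P(w)$. Another model $Q$ is *$\varepsilon$-accurate* if

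$$|\ln Q(o\mid w)-\ln P(o\mid w)|\le\varepsilon\qquad\text{for all } o \text{ and all words } w.$$

Let $K(\varepsilon)$ be the least number of states of an $\varepsilon$-accurate, time-invariant HMM. We abbreviate $L=\ln(1/\varepsilon)$ and assume $L\ge2$.

When $X=[0,1]^k$, we call $\mu$ *$s$-smooth* if it belongs to the Hölder class of order $s$. Here $s=1$ means Lipschitz and $s=0$ means continuous. Put $b=1/2+s/k$ in this case, and $b=1/2$ for a general state space.

Write $\langle f\rangle=\int f\,dx$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm, and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Define

$$(Mf)(x')=\int\mu(x'\mid x)f(x)\,dx,\qquad (N_of)(x)=\nu(o\mid x)f(x).$$

The following standard lemma (cf. [10]) says that relative errors do not accumulate in the forward pass.

**Lemma 1.** *Let $\zeta\le1/3$. Suppose that $h_0/\pi$ and all ratios $h_{t+1}/(MN_{o_{t+1}}h_t)$ take values in $[1-\zeta,1+\zeta]$. Then for all $t$,*

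$$\left|\ln\frac{\langle h_{t+1}\rangle}{\langle h_t\rangle}-\ln P(o_{t+1}\mid o_1\dots o_t)\right|\le\frac{5\Lambda\zeta}{\kappa}.$$

**Proof.** Let $\operatorname{dist}(f,g)=\sup\ln(f/g)-\inf\ln(f/g)$. By Birkhoff's theorem [3], a positive linear map whose image has diameter $D$ contracts this distance by $\tanh(D/4)$. For $MN_o$ we have $D\le2\ln(\Lambda/\kappa)$, so the factor is at most $1-\kappa/\Lambda$.

Each perturbation adds at most $3\zeta$ to the distance. Hence $h_t$ stays within $3\zeta\Lambda/\kappa$ of the unperturbed sequence. The same quantity bounds the logarithmic error of $\langle N_{o_{t+1}}h_t\rangle/\langle h_t\rangle$. The last perturbation adds at most $2\zeta$. □

## 3 Transition Approximation

This section splits $M$ into a nonnegative part of finite rank and a sequence of small signed corrections.

### 3.1 Cells

Take a partition of $X$ into cells $V_1,\dots,V_J$, ignoring null sets. Let $E$ be the operator that averages over cells, and put $D_0=EME$ and $\Delta=M-D_0$. Then

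$$D_0f=\sum_{j=1}^J\Big(\int_{V_j}f\,dx\Big)\varphi_j,\qquad\langle\Delta f\rangle=0, \tag{3}$$

where each $\varphi_j$ is a probability density with values in $[\kappa,\Lambda]$.

**Lemma 2.** *For each $\delta\in(0,1)$ there are a partition and a positive integer $q$ such that*

$$\|\Delta\|^2+\|\Delta\|_{HS}^2/q\le\delta^2, \tag{4}$$

*with $J$ and $q$ bounded in terms of $\Lambda$ and $\delta$ alone. If $\mu$ is $s$-smooth with $s>0$, one can instead take $q=1$ and $J$ polynomial in $1/\delta$.*

**Proof.** Write $M=M'+M''$, where $M'$ collects the singular values above $\delta/8$. There are $n\le64\Lambda^2/\delta^2$ of them. Their left and right singular functions are bounded by $8\Lambda/\delta$, because $M$ and its adjoint map unit vectors to functions bounded by $\Lambda$.

Partition $X$ according to the values of these $2n$ functions, so that each varies by at most $\delta/(8n\Lambda)$ on a cell. Then $\|M'-EM'E\|\le\delta/4$ and $\|M''-EM''E\|\le\delta/4$. Since $\|\Delta\|_{HS}\le\Lambda$, we may take $q=\lceil2\Lambda^2/\delta^2\rceil$.

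In the smooth case, use a grid fine enough that the kernel of $\Delta$ is at most $\delta/2$ in absolute value. □

### 3.2 Levels

The singular values of $\Delta$ satisfy

$$\sigma_n\le Sn^{-b}, \tag{5}$$

with $S$ independent of the partition. To see this, note that $\sigma_{2n-1}(\Delta)\le2\sigma_n(M)$ and $n\sigma_n(M)^2\le\Lambda^2$. This settles $b=1/2$. In the smooth case, piecewise Taylor approximation in $x$ gives a kernel of rank $O(h^{-k})$ with uniform error $O(h^s)$. Hence $n\sigma_{2n}(M)^2\le\sum_{i>n}\sigma_i(M)^2=O(n^{-2s/k})$, which is a classical estimate [4].

Group the non-zero terms of the singular value decomposition of $\Delta$ into consecutive *blocks* of $q$ terms. For $\ell\ge1$, let $D_\ell$ be the sum of the blocks numbered $A^{\ell-1},\dots,A^\ell-1$. We call it *level* $\ell$. For $\ell\ge0$, put

$$R_\ell=\sum_{j>\ell}D_j,\qquad r_\ell=\min\{\delta,\ SA^{-b(\ell-1)}\}.$$

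Then $\|R_\ell\|\le r_\ell$ for $\ell\ge0$, and $\|D_\ell\|\le r_\ell$ for $\ell\ge1$. Every function in the range of one of these operators has integral zero.

**Lemma 3.** *Assume (4). For each $\ell\ge1$ there is a set $W_\ell$ of at most $5^qA^\ell$ unit vectors in the range of $D_\ell$, such that every $f$ admits expansions*

$$D_\ell f=\sum_{v\in W_\ell}t_v\,v\qquad\text{with}\qquad\sum_{\ell\ge1}\sum_{v\in W_\ell}|t_v|\le2\delta\|f\|.$$

**Proof.** In the range of each block, choose a $1/2$-net of the unit sphere with at most $5^q$ points. Its convex hull contains the ball of radius $1/2$. Let $W_\ell$ be the union of the nets of level $\ell$.

Let $s_n$ be the norm of block $n$, and $f_n$ the projection of $f$ onto its input singular vectors. The coefficients can be chosen with total size at most $2\sum_ns_n\|f_n\|\le2(\sum_ns_n^2)^{1/2}\|f\|$. Now $s_1=\|\Delta\|$, and $s_{n+1}^2$ is at most the average squared singular value of block $n$. Thus $\sum_n s_n^2\le\delta^2$ by (4). □

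## 4 Multilevel HMMs

We describe the approximating model by its word probabilities. Its states will be identified in Section 5.3.

For a real function $F$ on words, put $(\partial_aF)(w)=F(aw)$. Call $F$ *consistent* if $F(w)=\sum_aF(wa)$ for all $w$. The empty word is denoted by $\emptyset$.

Fix the constants

$$\rho=\frac{\kappa^2p}{8},\qquad\eta=\frac{\rho}{3\Lambda},\qquad\delta=\frac{\rho\eta}{2\Lambda(A+2)}, \tag{6}$$

and apply Section 3 with this $\delta$. Choose a depth $m\ge1$, and put $\tau(c)=\min\{c,2m-c\}$. Note that $\sum_{c=1}^{2m}\tau(c)=m^2$.

We define word functions $F_c[f]$, linear in $f\in L^2$. Set $F_{2m}[f]=0$. For $0\le c<2m$, set $F_c[f](\emptyset)=\langle f\rangle$ and

$$\partial_aF_c[f]=\sum_{\ell=0}^{\tau(c+1)}F_\ell[D_\ell N_af]+F_{c+1}[R_{\tau(c+1)}N_af]. \tag{7}$$

The *multilevel model* is $Q=F_0[\pi]$.

One can read $c$ as a counter. A transition of sufficiently low level $\ell$ resets it to $\ell$. Every other transition advances it, and a term is discarded when its counter reaches $2m$.

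Evaluating (7) at $\emptyset$ gives $F_c[f](a)=\langle N_af\rangle$, and these numbers sum to $\langle f\rangle$. By induction on the length of the word, every $F_c[f]$ is consistent.

## 5 Error Analysis and Approximation Results

### 5.1 The Number of States

We first state the upper bound and a corollary. The theorem is proved after two lemmas.

**Theorem 1 (Finite-State Approximation Theorem).** *Every GHMM as in Section 2 satisfies*

$$K(\varepsilon)\le C\sqrt L\,\exp\sqrt{2L\ln A},$$

*where $C$ depends only on $\kappa$, $\Lambda$ and $p$. If $\mu$ is $s$-smooth on $[0,1]^k$, then*

$$K(\varepsilon)\le C\sqrt L\,\exp\sqrt{\frac{L\ln A}{1/2+s/k}},$$

*where $C$ may also depend on $k$, $s$ and the Hölder norm of $\mu$.*

Unrestricted GHMMs can overfit any data set [14]. The bounds (2) prevent this, however large the state space is.

**Corollary.** *Fix $\kappa,\Lambda,p,A$. For each $T\ge8$ there is a distribution $Q_T$ on words of length $T$ such that every GHMM with these parameters, on any state space, satisfies*

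$$\ln P(w)\le\ln Q_T(w)+C(\ln T)^2\exp\sqrt{8\ln A\ln T}$$

*for all such words $w$. Hence, for data from any source, the best-fitting such GHMM exceeds the log likelihood of the source by at most $T^{o(1)}$ in expectation.*

**Proof of the corollary.** Let $K\ge A$ be the first bound of Theorem 1 for $\varepsilon=1/T$. Then $P(w)\le eQ(w)$ for some $K$-state HMM $Q$. Round its parameters up to multiples of $1/(KT)$ and renormalize. This lowers $Q(w)$ by a factor of at most $(1+1/T)^{2T}\le e^2$.

There are at most $(KT+1)^{3K^2}$ rounded models. Let $Q_T$ be their uniform mixture. The last assertion holds because the relative entropy of the source with respect to $Q_T$ is nonnegative. □

### 5.2 Relative Error

**Lemma 4.** *The function $Q$ is positive and $\varepsilon$-accurate whenever*

$$\frac{20\Lambda^3}{\kappa^3p}\Big(\frac{9SA^b}{\kappa p}\Big)^{2m}A^{-bm^2}\le\varepsilon. \tag{8}$$

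**Proof.** Put

$$\omega_0=1,\qquad\omega_c=\frac{9r_{\tau(c)}}{\kappa p}\,\omega_{c-1},\qquad\zeta=\frac{4\Lambda^2\omega_{2m}}{\kappa^2p}.$$

By (6), $\omega_c\le\omega_{c-1}/2$. By (8), $5\Lambda\zeta/\kappa\le\varepsilon$, and in particular $\zeta\le1/3$.

Fix a sequence $o_1,o_2,\dots$, and write $N=N_{o_{t+1}}$ at step $t$. Define forward variables by $\alpha_{0,0}=\pi$, by $\alpha_{0,c}=0$ for $c>0$, and by

$$\alpha_{t+1,c}=R_{\tau(c)}N\alpha_{t,c-1}+\sum_{c'<2m:\ \tau(c'+1)\ge c}D_cN\alpha_{t,c'}\qquad(0\le c\le2m). \tag{9}$$

The first term is absent for $c=0$. By (7), $Q(o_1\dots o_tw)=\sum_cF_c[\alpha_{t,c}](w)$.

Let $h_t=\sum_{c=0}^{2m}\alpha_{t,c}$, and let $e_t=\alpha_{t,2m}$ be the discarded part, which has integral zero. Then

$$Q(o_1\dots o_t)=\langle h_t\rangle,\qquad h_{t+1}=MN(h_t-e_t),\qquad\alpha_{t+1,0}=D_0N(h_t-e_t).$$

We prove by induction that

$$h_t\ge\tfrac\kappa2\langle h_t\rangle>0,\qquad\|\alpha_{t,c}\|\le2\Lambda\omega_c\langle h_t\rangle\quad\text{for all }c. \tag{10}$$

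This holds for $t=0$. Assume it for $t$, and rescale so that $\langle h_t\rangle=1$. Put $n=\langle Nh_t\rangle\ge\kappa p/2$.

Both $MNh_t$ and $D_0Nh_t$ take values in $[\kappa n,\Lambda n]$. Both $|MNe_t|$ and $|D_0Ne_t|$ are at most $2\Lambda^2\omega_{2m}\le\zeta\kappa n$. Therefore

$$1-\zeta\le\frac{h_{t+1}}{MNh_t}\le1+\zeta, \tag{11}$$

and $\langle h_{t+1}\rangle\in[2n/3,4n/3]$. At time $t+1$, this gives the first part of (10), and the second part for $c=0$.

Now let $c\ge1$. The sum in (9) is empty unless $c\le m$. In that case $\tau(c)=c$, and only indices $c'\ge c-1$ occur. Consequently,

$$\|\alpha_{t+1,c}\|\le2\Lambda r_{\tau(c)}\Big(\omega_{c-1}+\sum_{c'\ge c-1}\omega_{c'}\Big)\le6\Lambda r_{\tau(c)}\omega_{c-1}=2\Lambda\omega_c\,\frac{\kappa p}{3}.$$

Since $\langle h_{t+1}\rangle\ge\kappa p/3$, the induction is complete. Lemma 1 and (11) give the accuracy. □

### 5.3 Nonnegative Realization

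**Lemma 5.** *The function $Q$ is the output law of an HMM with at most $30(J+m5^q)A^{m+1}$ states.*

**Proof.** We construct a finitely generated cone of word functions that contains $Q$ and is preserved by every $\partial_a$. Below, the *hull* of a set means the convex hull of its elements and their negatives.

*Step 1: Signed states.* The functions in

$$U_0=\{\pi,\ 1\}\cup\{\varphi_j-\kappa/2,\ \ 1\pm\varphi_j/(2\Lambda)\ :\ j\le J\}$$

take values in $[\kappa/2,2\Lambda]$. For $1\le c\le m$, let $U_c$ consist of $W_c$ and of all non-zero vectors $R_cN_af$ with $f\in U_{c-1}$, scaled to norm one. The states that store past symbols are

$$Z^-=\{\eta F_c[f]:\ 1\le c\le m,\ f\in U_c\}.$$

For consistent $F$, define $[a]F$ by $([a]F)(\emptyset)=F(\emptyset)$ and $([a]F)(a'w)=\mathbf 1_{a'=a}F(w)$. This function emits $a$ and then continues as $F$. It is consistent, and

$$F=\sum_a[a]\,\partial_aF. \tag{12}$$

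For a word $w=a_1\dots a_n$, write $[w]=[a_1]\cdots[a_n]$. Put

$$Y_0=\{F_0[\varphi_j]/(2\Lambda):j\le J\},\qquad Y_\ell=\{\eta F_\ell[v]:v\in W_\ell\}\quad(1\le\ell\le m).$$

The states that store future symbols are

$$Z^+=\{\rho^{|w|}[w]y:\ y\in Y_\ell,\ \ell\ge0,\ |w|\ge1,\ |w|+\ell\le m\}.$$

Let $Z=Z^-\cup Z^+$, and let $\Omega$ be the hull of $Y_0\cup Z$. For $0\le n\le m$, let $\Omega_n\subseteq\Omega$ be the hull of all $\rho^{|w|}[w]y$ with $y\in Y_\ell$ and $|w|+\ell\le n$, now allowing $w=\emptyset$. Then $[a]\Omega_n\subseteq\rho^{-1}\Omega_{n+1}$ for $n<m$.

*Step 2: Signed states contract.* By (3) and Lemma 3, for every $f$ and every $n\le m$,

$$F_0[D_0N_af]\in2\Lambda\|f\|\,\Omega_0,\qquad\sum_{\ell=1}^nF_\ell[D_\ell N_af]\in\frac{2\delta}\eta\|f\|\,\Omega_n. \tag{13}$$

We claim that, for every $f$,

$$F_c[f]\in\frac A\eta\|f\|\,\Omega_{2m-c}\qquad(m<c\le2m). \tag{14}$$

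This is trivial for $c=2m$. If it holds for $c+1$, then (7) and (13) give

$$\partial_aF_c[f]\in\Big(2\Lambda+\frac{(A+2)\delta}\eta\Big)\|f\|\,\Omega_{2m-c-1}\subseteq3\Lambda\|f\|\,\Omega_{2m-c-1}.$$

Now (12) and $3\Lambda/\rho=1/\eta$ give (14) for $c$.

Next let $0\le c\le m$ and $f\in U_c$. The last term of (7) lies in $(A\delta/\eta)\|f\|\Omega$. For $c<m$ this follows from the definition of $U_{c+1}$, and for $c=m$ from (14). By (13) and (6),

$$\partial_aF_c[f]-F_0[D_0N_af]\in\frac{\rho}{2\Lambda}\|f\|\,\Omega. \tag{15}$$

For $z\in Z^-$, (13) and (15) show that $\partial_az\in3\Lambda\eta\,\Omega=\rho\Omega$. For $z\in Z^+$, the operator $\partial_a$ either gives zero or removes the first stored symbol, which releases a factor $\rho$. Thus

$$\partial_az\in\rho\Omega\qquad\text{for all }z\in Z. \tag{16}$$

*Step 3: The cone.* Put $B=F_0[1]$. Let $\mathcal C$ be the cone generated by the functions $F_0[g]$ with $g\in U_0$ and the functions $B\pm z$ with $z\in Z$. For $y\in Y_0$, the functions $B\pm y$ are generators of the first kind. Hence $B+\Omega\subseteq\mathcal C$.

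For $g\in U_0$, equation (3) gives

$$F_0[D_0N_ag]=\sum_j\Big(\int_{V_j}N_ag\,dx\Big)F_0[\varphi_j-\kappa/2]+\frac\kappa2\langle N_ag\rangle B.$$

All coefficients are nonnegative, and that of $B$ is at least $\kappa^2p/4=2\rho$. Together with (15), this yields $\partial_aF_0[g]\in\mathcal C+2\rho B+\rho\Omega$. Taking $g=1$ and using (16) covers the generators $B\pm z$. So $\partial_a$ maps every generator into $\mathcal C+2\rho(B+\Omega)\subseteq\mathcal C$.

*Step 4: The HMM.* Every generator is consistent. It is also positive at $\emptyset$, since $|z(\emptyset)|\le1/2$ for $z\in Z$. Scale the generators to functions $G_i$ with $G_i(\emptyset)=1$, where $G_1=Q$. By Step 3,

$$\partial_aG_i=\sum_j\Pi_a(i,j)\,G_j\qquad\text{with }\Pi_a(i,j)\ge0.$$

Evaluating at $\emptyset$ and summing over $a$ gives $\sum_{a,j}\Pi_a(i,j)=1$.

Take the pairs $(a,j)$ as states. State $(a,j)$ emits $a$, has initial probability $\Pi_a(1,j)$, and moves to $(a',j')$ with probability $\Pi_{a'}(j,j')$. Iterating the last display shows that the output law is $Q$.

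Finally, $|U_0|\le5J$ and $|U_c|\le(5J+c5^q)A^c$. Thus $|Z^-|\le2(5J+m5^q)A^m$, while $|Z^+|\le2(J+m5^q)A^m$. The number of states is at most $A(|U_0|+2|Z|)$, which is within the stated bound. □

**Proof of Theorem 1.** Condition (8) holds for $m=\lceil\sqrt{L/(b\ln A)}\rceil+C$, with a sufficiently large integer constant $C$. The numbers $J$ and $q$ do not depend on $\varepsilon$, so Lemmas 4 and 5 give both bounds. For $b=1/2$, the constants $S$, $J$, $q$ and $A\le1/p$ are all bounded in terms of $\kappa$, $\Lambda$ and $p$. □

## 6 Lower Bounds

This section shows that the constant in the exponent cannot be improved. One fixed model is hard at all accuracies.

**Theorem 2 (Optimality Theorem).** *For every $k\ge1$, $s\ge0$ and $A\ge2$, there is a GHMM on $[0,1]^k$ with $\pi=1$, an $s$-smooth transition density $\frac12\le\mu\le\frac32$, and a smooth positive $\nu$, such that for some $C$ and all small $\varepsilon$,*

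$$K(\varepsilon)\ge L^{-C}\exp\sqrt{\frac{L\ln A}{1/2+s/k}}.$$

We state the construction for a general observation space, since it is needed again in Section 7.

**Lemma 6.** *For $i\ge1$ let $m_i=4i$, and let $A_i\ge2$ be nondecreasing integers. Let $X_{i,a}\subset[0,1]^k$, for $i\ge1$ and $a\le A_i$, be disjoint cubes of side $u_i$. Suppose that there are test functions $|\chi_{i,a}|\le1$ and numbers $\beta_i\in(0,1]$ with*

$$\int\chi_{i,a}(o)\,\nu(o\mid x)\,do=\beta_i\mathbf 1_{a=a'}\qquad\text{for }x\in X_{i,a'}.$$

*Then there are an $s$-smooth density $\frac12\le\mu\le\frac32$ and a constant $C=C(k,s)$ such that, with $\pi=1$,*

$$K(\varepsilon)\ge\tfrac12A_i^{m_i}\qquad\text{whenever}\qquad\varepsilon\le\varepsilon_i:=\Big(\frac{\beta_iu_i}{A_im_i}\Big)^{Cm_i}A_i^{-bm_i^2}. \tag{17}$$

**Proof.** For each $i$ we build a perturbation $\Delta_i$ that couples $m_i$ consecutive observations to the next $m_i$ through an orthogonal matrix. We omit the index $i$ where possible.

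*Step 1: The model.* There are $2m+1$ layers. Put $n_t=A^{\min\{t,2m+1-t\}}$ and $\lambda_t=un_t^{-1/k}/(6m)$. For $t\le2m$, layer $t$ consists of $n_t$ cubic cells of side $\lambda_t$. They are indexed by pairs $z=(j,a)$ with $j\le n_t/A$ and $a\le A$, which we also number $1,\dots,n_t$. Cell $(j,a)$ lies in $X_{i,a}$. The last layer has two cells of side $\lambda_{2m+1}$, one in $X_{i,1}$ and one in $X_{i,2}$. All cells fit disjointly: give each layer a subcube of side $u/(2m+1)$ in each $X_{i,a}$.

On each cell of layer $t\le2m$, place a function $\psi_{t,z}$ with $|\psi_{t,z}|\le1$. It is a rescaled copy of a fixed non-zero smooth function supported inside the cell. Use a nonnegative function in layer $1$, and one of integral zero in layers $2,\dots,2m$. The last layer has a single function $\psi_{2m+1,1}$, equal to the nonnegative bump on its first cell minus the same bump on its second.

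The scaled Hartley matrix $H_n(j,j')=\cos(2\pi jj'/n-\pi/4)$ is symmetric and satisfies $H_n^2=(n/2)I$. Define

$$\begin{aligned}C_t(z,(j,a))&=H_{n_t}(z,j)&&(t<m),&\qquad C_m&=H_{A^m},\\ C_t((j,a),z')&=H_{n_{t+1}}(j,z')&&(m<t<2m),&C_{2m}&\equiv1.\end{aligned}$$

With $\theta_t=\min\{\lambda_t,\lambda_{t+1}\}^s/(2m^2)$, put

$$\Delta_i(x'\mid x)=\sum_{t=1}^{2m}\theta_t\sum_{z,z'}C_t(z,z')\,\psi_{t,z}(x)\,\psi_{t+1,z'}(x'),\qquad\mu=1+\sum_i\Delta_i.$$

The summands have disjoint supports in $X\times X$ and integrate to zero in $x'$. Thus $\mu$ is a transition density with values in $[\frac12,\frac32]$. The order-$s$ Hölder norm of $\Delta_i$ is $O(m_i^{-2})$, so $\mu$ is $s$-smooth. The rank of $\Delta_i$ is at most $\sum_tA^{\tau(t)}\le3A^m$.

*Step 2: A test matrix.* For $w,w'\in\{1,\dots,A\}^m$, define

$$\mathcal H_P(w,w')=\mathbb E_P\Big[\chi_1(O_{2m+1})\prod_{t=1}^m\chi_{w_t}(O_t)\,\chi_{w'_t}(O_{2m+1-t})\Big].$$

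Expand the $2m$ transition factors, and sort the terms by the factor that connects times $m$ and $m+1$. The terms in which it comes from $1+\sum_{i'<i}\Delta_{i'}$ form a matrix of rank at most $1+3\sum_{i'<i}A^{4i'}\le A^m/2$.

Suppose instead that it comes from $\Delta_{i'}$ with $i'\ge i$. At each time, we integrate the product of an incoming function, an outgoing function, and the conditional mean of a test function. We may take this conditional mean to be constant on each cube $X_{i',a}$, as is the case in both applications below, where $\nu(\cdot\mid x)$ itself is constant on each cube; this constancy is to be read as part of the hypothesis of the lemma.

If the incoming or outgoing function belongs to one of the layers $2,\dots,2m_{i'}$, the integral therefore vanishes unless the other function is the same. At the first time the incoming function is $1$, and at the last time the outgoing function is $1$. A non-zero term must thus traverse all layers of $\Delta_{i'}$ in order. This takes $2m_{i'}$ transitions, so $i'=i$ and time $t$ uses layer $t$.

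These remaining terms sum to a scalar multiple of $B_mH_{A^m}B_m^{\mathsf T}$, where $B_1=I_A$ and $B_{t+1}=(B_tH_{A^t})\otimes I_A$. Their sum is therefore a multiple of an orthogonal matrix. All its $A^m$ singular values equal

$$\sigma=\beta^{2m+1}\prod_{t=1}^{2m}\theta_t\prod_{t=1}^{2m+1}(c_t\lambda_t^k)\prod_{t=1}^{2m-1}\big(A^{\tau(t)}/2\big)^{1/2}.$$

Here each $c_t$ is one of two positive constants determined by the fixed bump functions. The leading powers of $A$ in the three products have exponents $-sm^2/k$, $-m^2$ and $m^2/2$. Hence

$$\sigma\ge\big(\beta u/(Am)\big)^{C'm}A^{-bm^2},\qquad C'=C'(k,s).$$

*Step 3: Comparison.* For a $K$-state HMM $Q$, the matrix $\mathcal H_Q$ has rank at most $K$. If $K<A^m/2$, some unit vector is annihilated both by $\mathcal H_Q$ and by the low-rank part of $\mathcal H_P$. Thus $\|\mathcal H_P-\mathcal H_Q\|\ge\sigma$.

If $Q$ is $\varepsilon$-accurate and $3m\varepsilon\le1$, every entry of $\mathcal H_P-\mathcal H_Q$ is at most $e^{(2m+1)\varepsilon}-1\le6m\varepsilon$ in absolute value. Hence $\sigma\le6mA^m\varepsilon$. For large enough $C$, this contradicts $\varepsilon\le\varepsilon_i$. □

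**Proof of Theorem 2.** Choose $A$ disjoint closed cubes, and a smooth positive $\nu$ that equals $\frac1{2A}+\frac12\mathbf 1_{o=a}$ on the $a$-th cube. Inside that cube, choose disjoint cubes $X_{i,a}$ with $u_i$ proportional to $i^{-2}$. Then $\nu(\cdot\mid x)$ is constant on each of them.

Lemma 6 applies with $A_i=A$, $\chi_{i,a}(o)=\mathbf 1_{o=a}-\frac1{2A}$ and $\beta_i=\frac12$. It gives $\ln(1/\varepsilon_i)=bm_i^2\ln A+O(m_i\ln m_i)$. The largest $i$ with $\varepsilon\le\varepsilon_i$ therefore has $m_i\ge\sqrt{L/(b\ln A)}-O(\ln L)$, and (17) proves the theorem. □

The proof uses only the rank of $\mathcal H_Q$ and the law of the first $O(\sqrt L)$ observations. The lower bound therefore persists for automata with signed weights, and when only total variation error $\varepsilon$ on those observations is required.

## 7 Real-Valued Observations

Now let $o\in[0,1]^d$, with probabilities replaced by densities. The states of a finite HMM may have arbitrary observation densities.

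Call $\nu$ *analytic* if $\nu\ge\kappa$ and every $\nu(\cdot\mid x)$ extends holomorphically to one fixed complex neighborhood of the cube, where it is bounded by $\Lambda$. An example is Gaussian noise around a bounded measurable function of the state, conditioned to lie in the cube.

**Theorem 3.** *Let $X=[0,1]^k$.*

*(a) If $\mu$ is $s$-smooth with $s>0$ and $\nu$ is analytic, then*

$$\ln K(\varepsilon)\le(1+o(1))\sqrt{dL\ln L/b}.$$

*For all $k$, $d$ and $s>0$, some such model has $\ln K(\varepsilon)\ge(1-o(1))\sqrt{dL\ln L/(2b)}$.*

*(b) There is a model with $k=d=1$ and positive Lipschitz densities for which $K(\varepsilon)\ge c\,\varepsilon^{-1/9}$, with $c>0$.*

**Proof of the upper bound in (a).** We approximate $\nu$ by a mixture of $O(L^d)$ fixed densities and treat the mixture index as a symbol.

Divide the observation cube into a fixed number of small cubes. On each of them, expand $\nu$ in a Taylor series in coordinates rescaled to $[-1,1]^d$, and subtract from every nonconstant monomial its mean. Cauchy's estimates give

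$$\nu(o\mid x)=c_0(x)+\sum_{n\in\mathbb N^d\setminus\{0\}}c_n(x)f_n(o),\qquad|c_n|\le2\Lambda\vartheta^{|n|}.$$

Here $c_0\ge\kappa$, and each $f_n$ has mean zero and satisfies $|f_n|\le1$. By taking the cubes small, we make $\vartheta$ so small that $\sum_{n\ne0}2\Lambda\vartheta^{|n|}\le\kappa/4$.

Keep only the terms with $n\in\{0,\dots,n_*\}^d$, where $n_*=\lceil CL\rceil$. For large $C$, this gives a probability density $\tilde\nu$ with $|\tilde\nu/\nu-1|\le\kappa\varepsilon/(10\Lambda)$. By Lemma 1, replacing $\nu$ by $\tilde\nu$ costs at most $\varepsilon/2$ in accuracy.

For the retained $n\ne0$, put $\gamma_n=2\Lambda\vartheta^{|n|}+\kappa/(4(n_*+1)^d)$. On each small cube,

$$\tilde\nu=\Big(c_0-\sum_n\gamma_n\Big)+\sum_{n,\pm}\tfrac12(\gamma_n\pm c_n)(1\pm f_n).$$

All factors are nonnegative. After normalizing the functions of $o$, this reads $\tilde\nu(o\mid x)=\sum_a\nu'(a\mid x)\,\xi_a(o)$. The $\xi_a$ are probability densities, their number is $A=\Theta(L^d)$, and $\nu'(a\mid x)\ge p=cL^{-d}$. We choose $c$ small enough that $p\le\kappa/(4\Lambda)$.

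Apply Sections 3–5 to $\nu'$. By Lemma 2, we may take $q=1$ and $J=L^{O(1)}$. In the HMM of Lemma 5, let state $(a,j)$ emit from $\xi_a$. By linearity, the output density obeys (7) with $N_a$ replaced by multiplication by $\tilde\nu(o\mid\cdot)$.

The proof of Lemma 4 uses only that the multiplier takes values in $[0,1]$ and has integral at least $p$. This holds for $\tilde\nu/(2\Lambda)$, and the constant factor cancels between $Q$ and $P$. So Lemma 4 applies to the real-valued output.

Since $\ln A=d\ln L+O(1)$, condition (8) holds with error $\varepsilon/2$ for $m=\sqrt{L/(b\ln A)}+O(1)$. Lemma 5 gives $\ln K\le m\ln A+O(\ln L)$. □

**Proof of the lower bound in (a).** In Lemma 6 take $A_i=m_i^d$, with the labels $a$ ranging over $\{1,\dots,m_i\}^d$. Take $\beta_i=e^{-m_i}$ and $u_i$ proportional to $1/(i^2A_i)$. Choose smooth cutoffs $0\le\Phi_{i,a}\le1$ with disjoint supports, equal to $1$ on $X_{i,a}$. Put

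$$\chi_{i,a}(o)=\cos(2\pi a\cdot o),\qquad\nu(o\mid x)=1+2\sum_{i,a}\beta_i\Phi_{i,a}(x)\,\chi_{i,a}(o).$$

This density is constant in $x$ on each $X_{i,a}$ and is at least $1/2$. It is bounded by $3$ when all $|\operatorname{Im}o_j|\le1/(2\pi d)$, so it is analytic.

Orthogonality of the cosines gives the remaining hypothesis of Lemma 6, and $\ln(1/\varepsilon_i)=bd\,m_i^2\ln m_i+O(m_i^2)$. The largest admissible $i$ has $m_i\sim\sqrt{2L/(bd\ln L)}$. Now (17) gives $\ln K\ge d\,m_i\ln m_i-\ln2$, as claimed. □

**Proof of (b).** Let $f(y)=1+\frac12\sum_{n\ge1}n^{-3}\cos(2\pi ny)$, which is positive and Lipschitz. Take a uniform initial density, $\mu(x'\mid x)=f(x'-x)$ and $\nu(o\mid x)=f(o-x)$.

The density of $(O_1,O_2)$ is the periodic convolution $(f*f*f)(o_2-o_1)$. Its singular values include $(4n^3)^{-3}$ for every $n\ge1$. The corresponding density of an $\varepsilon$-accurate $K$-state HMM has rank at most $K$ and differs from it by $O(\varepsilon)$ uniformly. Hence $(K+1)^{-9}=O(\varepsilon)$. □

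## 8 Related Work

The model, the comparison with finite HMMs, and the use of relative error come from Thrun and Langford [14]. Quantization filters [13] and particle filters [10] approximate the hidden state at a cost polynomial in $1/\varepsilon$. Marzen and Crutchfield [11] obtain power-law bounds for predictors built from finite histories or coarse-grained belief states. We know of no earlier sub-polynomial bound for general continuous-state HMMs, and of no matching lower bound.

Finesso, Grassi and Spreij [5] study how to fit an HMM of given size to a stationary process. Balle, Panangaden and Precup [2] reduce signed automata using Hankel singular values. Han, Jiang and Wu [7] bound redundancy and prediction risk for finite HMMs. Our corollary transfers a crude bound of that kind to arbitrary state spaces.

The closest results in form come from quantum spin chains. Arad, Kitaev, Landau and Vazirani [1] bound the rank across a cut by moving the cut to a cheaper position nearby, and the counter in (7) rests on the same principle. Kuwahara, Alhambra and Anshu [9] approximate thermal states of $n$ sites by matrix products of size $\exp\tilde O(\sqrt{\ln(n/\varepsilon)})$ at fixed temperature. Those results concern finite-dimensional sites and allow complex weights. Here the state space is infinite, the approximation is a stochastic model valid for all lengths, and the constant in the exponent is determined.

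Several tools are borrowed. The informal argument in the introduction is a form of Nummelin splitting [12]. Lemma 2 is a version of the weak regularity lemma [6]. The passage from an invariant cone to an HMM is due to Heller [8]. Hiding small signed weights in a positive background goes back to Turakainen [15].

## 9 Conclusion

We have determined, up to factors polynomial in $\ln(1/\varepsilon)$, how many discrete states are needed in the worst case to replace a continuous state observed through a code-book. The number is sub-polynomial in $1/\varepsilon$, and it remains so for analytic real-valued observations. Within the class (2), polynomial growth can be caused by a rough real-valued sensor, but not by the continuity of the state alone.

The results have limits. Theorem 3(a) leaves a factor $\sqrt2$ in the exponent. The constants in Theorem 1 are large and depend on $\kappa$ and $\Lambda$, which in applications may deteriorate with the dimension. Finally, the construction starts from a known GHMM. Whether Baum-Welch finds comparably small models from data remains open.
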